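# Optimal Estimation from Relative Measurements on Planar Lattices: An Asymptotically Exact Electrical Analogy for Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** A scalar variable is attached to each point of $\mathbb Z^2$, and each edge of a graph on these points supplies a noisy measurement of the difference of two variables. The error variance of the best linear unbiased estimator is known to be an effective resistance. We determine the asymptotic error of the best estimator of any kind. The graph is translation invariant, has finite range, and contains the square lattice. The noise is i.i.d. with a known log-concave density, which need not be smooth or symmetric or have finite Fisher information.

We prove that the minimax mean square error at a distant node is asymptotic to its effective resistance to the reference, with a new resistance $r_*$ on every edge. Unless the noise is Gaussian, $r_*$ lies strictly between the Cramér–Rao value and the noise variance. A linear estimator with corrections computed on blocks of fixed size comes arbitrarily close to this limit. The error of the Pitman estimator is asymptotically normal and has a Gaussian free field as its scaling limit.

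## I. INTRODUCTION

Let $G=(\mathbf V,\mathbf E)$ be a directed graph with an unknown real variable $x_v$ at each node. Each edge $e=(v,y)$ provides a measurement

$$\zeta_e=x_y-x_v+\epsilon_e. \tag{1}$$

One node $o$ serves as the reference, and the task is to estimate $x_u-x_o$. For uncorrelated noise of variance $\sigma^2$, the best linear unbiased estimator has error variance $\sigma^2R^{\rm eff}_{u,o}$, where $R^{\rm eff}_{u,o}$ is the effective resistance with a unit resistor on each edge [16]. Barooah and Hespanha [4] extended this analogy to vectors and deduced that the error grows logarithmically with distance in graphs that resemble a planar lattice.

Their aim was a fundamental limit on accuracy. For non-Gaussian noise the linear estimator need not give one. The sum of the measurements around a cycle is pure noise, and nonlinear functions of such sums can predict part of the linear estimator's error. The usual bound from below is the Cramér–Rao value $R^{\rm eff}_{u,o}/I$, where $I$ is the Fisher information of the noise. It need not be attainable, since each unknown enters only a bounded number of measurements. For uniform or exponential noise it is zero.

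We find the true limit under two standing assumptions.

- **(A1)** $\mathbf V=\mathbb Z^2$, $o=0$, and $\mathbf E=\{(v,v+s):v\in\mathbb Z^2,\ s\in S\}$. Here $S$ is a finite set of nonzero integer vectors containing $s_1=(1,0)$ and $s_2=(0,1)$.
- **(A2)** The $\epsilon_e$ are i.i.d. with a known log-concave density of mean zero and variance $\sigma^2$.

Assumption (A1) covers the square lattice, the triangular lattice, and the *$h$-fuzz*, in which any two nodes at most $h$ lattice steps apart are joined by one edge. Assumption (A2) covers uniform, Laplace, logistic and centered exponential noise.

Let $\Sigma_{u,o}$ be the minimax mean square error for $x_u-x_o$ over all estimators. Our main result is

$$\Sigma_{u,o}=(r_*+o(1))\,R^{\rm eff}_{u,o}\qquad(u\to\infty), \tag{2}$$

where $r_*>0$ depends only on $S$ and the noise law and is given by (5). Table I locates it.

**TABLE I.** Asymptotic coefficient of $R^{\rm eff}_{u,o}$ under (A1) and (A2).

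| Noise | Best linear estimator | Cramér–Rao value | Best estimator | Limit of $r_*$ on the $h$-fuzz, $h\to\infty$ |
|---|---|---|---|---|
| Gaussian | $\sigma^2$ | $\sigma^2$ | $r_*=\sigma^2$ | $\sigma^2$ |
| Non-Gaussian, $I<\infty$ | $\sigma^2$ | $1/I$ | $1/I<r_*<\sigma^2$ | $1/I$ |
| $I=\infty$ | $\sigma^2$ | $0$ | $0<r_*<\sigma^2$ | $0$ |

The hard part is the lower bound, which says that long-range nonlinear processing adds nothing to local corrections at leading order. If the noise density is $e^{-U}$, the optimal error is an effective resistance in an enlarged network with conductances $U''(\epsilon_e)$. These can be very degenerate. For uniform noise they are zero inside the support and infinite at its ends.

Our main tool, Lemma 5, shows that the enlarged network is nevertheless well connected. A weak cut would let one side move almost freely relative to the other. In the plane such a motion can be localized at very little cost, so the noise on the cut would have a large conditional variance. This is incompatible with the noise being i.i.d.

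### A. Relevance to Sensor Networks

*Time synchronization:* Queueing delays are often modeled as exponential, and dithered rounding of time stamps produces uniform errors. Both laws have $I=\infty$. By Table I, nonlinear processing reduces the error by a factor that is unbounded as the communication range grows. At any fixed range, the growth with distance remains logarithmic.

*Position estimation:* If the errors in relative positions have independent log-concave components in a common basis, then (2) applies to each coordinate.

*Local processing:* The limit is approached by dividing the network into blocks whose size depends on the tolerance but not on the size of the network. Each block computes two numbers from its own measurements. All remaining computation is linear.

### B. Related Work

The linear theory is developed in [4], [5], [16]. Cramér–Rao bounds for related network problems appear in [7], [24], and Chen [8] nearly attains such a bound for ranking when the samples are sufficiently numerous. Abbe et al. [1] study when recovery is possible for group-valued measurements on grids. These works do not determine the asymptotic optimal error in (1) with non-Gaussian noise. The estimator we analyze goes back to Pitman [23].

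The posterior law of $x$ is a gradient interface model with disorder, of the kind studied by Cotar and Külske [10]. Without disorder, Gaussian limits were proved for $U''$ bounded above and away from zero by Naddaf and Spencer [21] and by Giacomin, Olla and Spohn [11]. Andres and Taylor [2] relax the upper bound, and Dario [26] bounds the fluctuations for a class of degenerate convex $U$. A Gaussian limit for integer Lipschitz heights, also without disorder, is announced in [22]. We know of no earlier limit theorem for the present model that covers every convex $U$.

Several of our tools are borrowed. Lemma 3 is the representation of Helffer and Sjöstrand [12]. Subadditive quantities such as (4) are standard in homogenization [3]. Treating singular edges as a sparse percolation follows Ioffe, Shlosman and Velenik [14] and Miłoś and Peled [19]. Lemma 5 plays the role of the weighted energy estimates in [20], [26], but has a different proof.

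Section II defines the optimal estimator and $r_*$. Section III develops the electrical analogy, and Section IV uses it to prove a lower bound. Section V states and proves the main theorems, and Section VI lists open problems.

## II. OPTIMAL ESTIMATION FROM RELATIVE MEASUREMENTS

By scaling, we take $\sigma=1$ in all proofs. Distances and $|\cdot|$ refer to the maximum norm, and $b=\max_{s\in S}|s|$. The displacement of edge $e$ is $s_e$, and *axis edges* are those with $s_e\in\{s_1,s_2\}$. We write $(\nabla x)_{(v,y)}=x_y-x_v$, and $\partial$ for the gradient in $\mathbb R^2$. Unless stated otherwise, constants $c,C>0$ depend only on $S$ and the noise law.

We use the following standard facts about log-concave laws. They have exponential tails and are preserved by marginals and convolutions. A real log-concave variable satisfies $\mathrm EX^2\le C(\mathrm E|X|)^2$. A log-concave vector in any dimension satisfies the Poincaré inequality with constant at most $C\,\mathrm{tr}\,\mathrm{Cov}(X)$, with $C$ universal [6].

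A *flow* is a finitely supported function $j$ on $\mathbf E$. Its net inflow at the nodes is $\operatorname{div}j$, so that $\langle j,\nabla x\rangle=\langle\operatorname{div}j,x\rangle$. Define

$$\Sigma(j)=\inf_{F}\ \sup_{x\in\mathbb R^{\mathbf V}}\mathrm E\big(F(\zeta)-\langle j,\nabla x\rangle\big)^2 .$$

For a unit flow from $o$ to $u$ this is $\Sigma_{u,o}$.

The signed sum of $\zeta$ around a cycle equals that of $\epsilon$. Let $\mathcal C$ be the $\sigma$-field generated by these sums. The observable field $\zeta-\mathrm E[\epsilon\mid\mathcal C]$ has zero cycle sums, so it equals $\nabla\hat x$ for some $\hat x$. This is the *Pitman estimator*. Its error is

$$\nabla(\hat x-x)=\xi:=\epsilon-\mathrm E[\epsilon\mid\mathcal C].$$

A *finite network* is a finite set of edges together with a set $W$ of *free* nodes. Its *fibers* are the affine spaces $\epsilon+\{\nabla h:h=0\text{ outside }W\}$. We write $\nu$ for the conditional law of $\epsilon$ on its fiber, which is log-concave, and put

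$$\mathcal V(j)=\mathrm E\,\mathrm{Var}_\nu\langle j,\epsilon\rangle .$$

Suppose $W$ contains the ends of all edges used by $j$, and the network consists of all edges touching $W$. Then

$$\mathcal V(j)\le\Sigma(j)\le\mathrm E\langle j,\xi\rangle^2 . \tag{3}$$

For the first inequality, restrict $x$ to vanish outside $W$. This is a finite-dimensional location problem, in which the best equivariant estimator is minimax [17]. Its risk is $\mathcal V(j)$.

Now let $Q$ be an $N\times N$ box with its induced edges. Let $\mathcal C_Q$ be generated by the cycle sums in $Q$. When all nodes of $Q$ are free, the fibers are the level sets of these sums. Let $T_Q\in\mathbb R^2$ have as its $i$th entry the sum of $\epsilon_e$ over the edges of $Q$ with $s_e=s_i$. Put

$$\mathbf R_N=N^{-2}\,\mathrm E\,\mathrm{Cov}(T_Q\mid\mathcal C_Q). \tag{4}$$

**Lemma 1.** *The limit $\mathbf R=\lim_N\mathbf R_N$ exists.*

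*Proof:* Pack a box of side $N'$ with disjoint boxes $Q$ of side $N$, and subtract the terms $\mathrm E[T_Q\mid\mathcal C_Q]$ from its total. What remains is a sum of independent terms, one for each box and one for each of the $O(N'^2/N+NN')$ uncovered axis edges. Hence

$$\limsup_{N'}q\cdot\mathbf R_{N'}q\le q\cdot\mathbf R_Nq+C|q|^2/N .$$

So $q\cdot\mathbf R_Nq$ converges for every $q$. ∎

The resistance in (2) is

$$r_*=\sqrt{\det\mathbf R\,\det A},\qquad A=\sum_{s\in S}ss^T. \tag{5}$$

To avoid differentiating a singular density, we add an independent $\mathcal N(0,t)$ variable to each $\epsilon_e$. A superscript $t$ refers to this *smoothed* noise.

**Lemma 2.** *We have $\mathbf R^t\ge\mathbf R$. In a finite network with at most $n$ edges, if $|j|\le1$ and $t\le n^{-16}$, then $\mathcal V^t(j)\le\mathcal V(j)+Cn^{-1/2}$.*

*Proof:* Conditioning also on the added noise gives the first claim.

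For the second, let $F=\langle j,\epsilon\rangle$, so that $\|F\|_4\le C\sqrt n$ under both laws. Let $g$ be $\mathrm E_\nu F$ for the original noise, clipped to $[-n^{3/2},n^{3/2}]$. Then $\mathrm E(F-g)^2\le\mathcal V(j)+C/n$. A log-concave density has bounded variation, so the two product laws are within $Cn\sqrt t\le Cn^{-7}$ in total variation. By Cauchy–Schwarz, changing the law changes $\mathrm E(F-g)^2$ by at most $Cn^3n^{-7/2}$. Since $g$ is constant on fibers, the claim follows. ∎

## III. ANALOGY WITH ELECTRICAL NETWORK

In this section the noise is smoothed, with $t>0$ small. Its density is $e^{-U}$, where $U$ is smooth and $0\le U''\le1/t$. **No constant depends on $t$.**

Consider a finite network, and put $H=\sum_eU(\epsilon_e)$. For $v\in W$, let $D_v$ be the derivative with respect to $\epsilon$ in the direction $\nabla\mathbf 1_v$. A *potential* is a family $z=(z_v)$ of bounded smooth functions of $\epsilon$ with bounded derivatives, such that $z_v=0$ outside $W$. Its *power* on a fiber is

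$$P_\nu(z)=\mathrm E_\nu\Big[\sum_{v,y\in W}(D_yz_v)^2+\sum_eU''(\epsilon_e)(\nabla z)_e^2\Big]. \tag{6}$$

This is the power dissipated in a network containing one copy of the graph for each point of the fiber. Edge $e$ has conductance $U''(\epsilon_e)$, and the first sum couples neighboring copies.

Let $P'_\nu(z)\le P_\nu(z)$ be the same expression with $(D_yz_v)(D_vz_y)$ in place of $(D_yz_v)^2$. We write $P$ and $P'$ for the averages over fibers.

**Lemma 3.** *1) For every potential $z$ and every flow $j$ on the network,*

$$\big(\mathrm E_\nu\langle j,\nabla z\rangle\big)^2\le\mathrm{Var}_\nu\langle j,\epsilon\rangle\,P'_\nu(z),\qquad \mathcal V^t(j)\ge2\,\mathrm E\langle j,\nabla z\rangle-P'(z). \tag{7}$$

*2) In a box $Q$ of side $N$ with all nodes free, there are potentials $w^q$, linear in $q\in\mathbb R^2$, such that*

$$P(w^q)=N^2q\cdot\mathbf R^t_Nq+O(N|q|^2),\qquad \mathrm E\sum_{e:\,s_e=s_i}(\nabla w^q)_e=N^2(\mathbf R^t_Nq)_i+O(N|q|).$$

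*Proof:* Put $D^*z=\sum_v(z_vD_vH-D_vz_v)$. Integration by parts on a fiber gives $\mathrm E_\nu[F\,D^*z]=\mathrm E_\nu\sum_vz_vD_vF$. Taking $F=D^*z$ and integrating by parts again gives $\mathrm E_\nu(D^*z)^2=P'_\nu(z)$. Taking $F=\langle j,\epsilon\rangle-\mathrm E_\nu\langle j,\epsilon\rangle$ and using Cauchy–Schwarz gives (7).

On each fiber, the functions $D^*Df$ with $f\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\nu)$ [9]. Hence a square-integrable function of $\epsilon$ that is orthogonal to $D^*Df$ for all smooth compactly supported $f(\epsilon)$ is constant on almost every fiber. So there are such functions $f_1,f_2$ with

$$\big\|D^*Df_i-(T_Q-\mathrm E[T_Q\mid\mathcal C_Q])_i\big\|_2\le1 .$$

Set $w^q_v=D_v(q_1f_1+q_2f_2)$. The matrix $(D_yw^q_v)$ is symmetric, so $P(w^q)=\mathrm E(D^*w^q)^2$. The second quantity equals $\mathrm E[(T_Q)_iD^*w^q]$. Both formulas follow. ∎

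### A. Shorting the Stiff Edges

A deterministic potential may have unbounded power as $t\to0$. We modify it so that it is constant across the edges responsible.

Fix a smooth $\theta:\mathbb R\to[0,1]$ such that $1-\theta$ has compact support in the interior of the support of the original noise. Choose it so that $\mathrm E\theta(\epsilon_e)$ is below a sufficiently small constant for all small $t$. Convex functions that converge pointwise have locally bounded derivatives. Thus $|U'|\le C$ on the support of $1-\theta$.

Given $\epsilon$, *mark* each edge $e$ independently with probability $\theta(\epsilon_e)$. An edge is *shorted* if it shares an end with a marked edge. A *cluster* is a connected component of the graph of shorted edges, possibly a single node.

Fix $k$. For a function $\varphi$ on the nodes, let $\varphi^\circ_v$ be its minimum over the cluster of $v$ if that cluster has at most $k$ nodes. Otherwise let $\varphi^\circ_v=\varphi_v$. Define

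$$\tilde\varphi_v=\mathrm E[\varphi_v^\circ\mid\epsilon].$$

We use $k=\infty$ in a box and $k<\infty$ in the whole lattice. In either case $\tilde\varphi_v$ is a polynomial in finitely many $\theta(\epsilon_e)$. It depends only on edges within distance $(k+2)b$ of $v$. If $\varphi\ge0$, then $0\le\tilde\varphi\le\varphi$.

Unconditionally the marks are i.i.d. and rare, so cluster sizes have exponential tails. In a box, extend the marks independently to all of $G$ for the following definitions. Let $\rho_y$ be the least $r\ge3b$ such that every cluster coming within $3b$ of $y$ stays within $r$ of $y$. Put

$$Z_v=\sum_y\rho_y^4\,\mathbf 1\{|y-v|\le\rho_y\},\qquad \bar Z_v=\mathrm E[Z_v\mid\epsilon].$$

Every moment of $Z_v$ is bounded. Let $\bar Y_v$ be the conditional probability, given $\epsilon$, that the cluster of $v$ has more than $k$ nodes. Then $\mathrm E\bar Y_v\le Ce^{-ck}$.

**Lemma 4.** *Suppose $|(\nabla\varphi)_e|\le\lambda_v$ for every edge $e$ at $v$, where $\lambda_y\le(1+|y-v|)\lambda_v$ for all $y,v$. Then*

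$$\mathrm E|\tilde\varphi_v-\varphi_v|\le C\lambda_v,\qquad\sum_y(D_y\tilde\varphi_v)^2\le C\lambda_v^2\bar Z_v .$$

*If $e$ is an edge at a free node $v$, and $g$ is bounded and smooth with bounded derivatives, then*

$$\mathrm E_\nu\big[U''(\epsilon_e)(\nabla\tilde\varphi)_e^2g^2\big]\le C\lambda_v^2\,\mathrm E_\nu\big[\bar Z_v(g^2+|gD_vg|)+t^{-1}\bar Y_vg^2\big]. \tag{8}$$

*Proof:* The first bound follows from $|\varphi^\circ_v-\varphi_v|\le C\lambda_v\rho_v^2$.

The derivative of $\tilde\varphi_v$ in $\epsilon_f$ is $\theta'(\epsilon_f)$ times the conditional mean of the change in $\varphi^\circ_v$ when $f$ goes from unmarked to marked. For $f$ at $y$, this change vanishes unless $|y-v|\le\rho_y$, and it is at most $C\lambda_v\rho_y^2$. Jensen's inequality gives the second bound.

For (8), write $(\nabla\tilde\varphi)_e=a+a'$, where $a$ is the contribution of the event that $e$ is not shorted. A shorted edge contributes only if its cluster has more than $k$ nodes. Thus $|a'|\le\lambda_v\bar Y_v$, which accounts for the last term of (8).

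The preceding argument gives $a^2+(D_va)^2\le C\lambda_v^2\bar Z_v$. On the support of $a$, the noise on every edge at $v$ lies in the support of $1-\theta$, so $|D_vH|\le C$. Also $U''(\epsilon_e)\le D_v^2H$. With $F=a^2g^2$, integration by parts gives

$$\mathrm E_\nu[F\,D_v^2H]=\mathrm E_\nu\big[D_vH\,(F\,D_vH-D_vF)\big]\le C\,\mathrm E_\nu\big[F+|D_vF|\big].$$

This proves (8). ∎

As a first application, take $\varphi_v=q\cdot v$ in a box, with $|q|=1$, and let $j=q_i$ on the edges of displacement $s_i$. Then $P(\tilde\varphi)\le CN^2$. Since $\operatorname{div}j$ vanishes away from the boundary, $\mathrm E\langle j,\nabla\tilde\varphi\rangle=N^2q\cdot q+O(N)$. By (7), $q\cdot\mathbf R^t_Nq\ge c$ for large $N$. Lemma 2 transfers this to the original noise, so **$\mathbf R$ is positive definite**.

### B. Power Controls the Potential Drops

Although $U''$ has no positive lower bound that is uniform in $t$, the following holds.

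**Lemma 5.** *For every potential $w$ in a box $Q$ of side $N$ with all nodes free,*

$$\sum_{\text{axis edges }e}\mathrm E|(\nabla w)_e|^{3/2}\le C\big(N^2+P(w)\big).$$

*Proof:* Fix an axis edge $e=(v_0,v_1)$ and an integer $n\ge n_0$, where $n_0$ is a large constant. Keep the edges of $Q$, but take as free nodes only the rectangle $W=\{v\in Q:|v-v_0|\le2n^2\}$.

Let $\eta$ equal $1$ within distance $4n$ of $v_0$ and $0$ beyond distance $n^2$, and be affine in $\log|v-v_0|$ in between. Lemma 4 applies to $\eta$, with $k=\infty$ and

$$\lambda_v=\frac{C}{(n+|v-v_0|)\log n},\qquad\sum_{v\in W}\lambda_v^2\le\frac C{\log n}.$$

This is where we use dimension two most essentially.

*Step 1: Good fibers.* Let $a_v$ be the sum of $|\epsilon_f|$ over the axis edges $f$ of $Q$ with both ends within distance $b$ of $v$. A *$*$-path* is a self-avoiding sequence of nodes with consecutive distances one. Define

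$$X_1=\sum_{f\text{ touching }W}\epsilon_f^2,\qquad X_2=\max\frac1n\sum_{v\in\text{path}}a_v,\qquad X_3=\sum_{v\in W}\lambda_v^2Z_v,\qquad X_4=\mathbf 1\Big\{\max_{v\in W}\rho_v>n\Big\}.$$

The maximum in $X_2$ is over $*$-paths of $n$ nodes in $Q$ that start within distance $2$ of $v_0$, and is zero if there are none. Call a fiber *$n$-good* if the conditional means of $X_1,\dots,X_4$ on it are at most $n^5$, $C_0$, $C_0/\log n$ and $1/4$, respectively.

For a large constant $C_0$, the probability $p_n$ that the fiber is not $n$-good decays faster than every power of $n$. By Markov's inequality, it suffices to check such decay for the expected excess of each $X_i$ over half its threshold.

- For $X_1$, use the moments of the noise and $|W|\le Cn^4$.
- For $X_2$, use Chernoff's bound and a union bound over at most $25\cdot8^n$ paths.
- For $X_4$, use the exponential tail of $\rho_v$.
- For $X_3$, first discard the terms of $Z_v$ with $\rho_y>r:=n^{1/100}$, whose total mean is negligible. The remaining variables are at most $Cr^6$ and split into $O(r^2)$ families, each consisting of independent variables. Since $\sum\lambda_v^4\le Cn^{-2}$, Hoeffding's inequality gives the required decay.

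*Step 2: Weak cuts.* Work on an $n$-good fiber. Let $\mathcal P$ be (6) for $w$, restricted to the nodes and edges inside $W$, and let $m_v=\mathrm E_\nu w_v$.

Parametrize the fiber by $h\in\mathbb R^W$, fixing $h_{v_0}=0$ if $W=Q$. Up to a constant, each $h_v$ is a signed sum of noises along a path. The bound on $X_1$ thus gives $\mathrm{tr}\,\mathrm{Cov}_\nu(h)\le n^C$. By the Poincaré inequality,

$$\mathrm{Var}_\nu w_v\le n^C\mathcal P\qquad(v\in W). \tag{9}$$

Suppose that $K\subset W$, and that every edge $f$ between $K$ and $W\setminus K$ has $|(\nabla m)_f|\ge\gamma>0$. Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $[0,2]$ and equal to $1$ on $[\frac12,\frac32]$. Put

$$\pi=\prod_f\psi\big((\nabla w)_f/(\nabla m)_f\big),$$

where the product is over those edges. Then $\pi\le C|(\nabla w)_f|/\gamma$ for each of them, and $|D_y\pi|\le C\gamma^{-1}\sum_f|D_y(\nabla w)_f|$. Together with (9) and Chebyshev's inequality, this bounds both $\mathrm E_\nu(1-\pi)$ and the power of $\pi\mathbf 1_K$ inside $W$ by

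$$\vartheta=n^{C_1}\mathcal P/\gamma^2 .$$

If $\vartheta\le n^{-6}$, neither of the following can occur.

(i) *$K$ is a nonempty proper subset of $W$, and no edge joins it to $Q\setminus W$.* Apply (7) to $z=\pi\mathbf 1_K$, with $j$ the indicator of one boundary edge of $K$. This gives $(1-\vartheta)^2\le n^5\vartheta$, which is false.

(ii) *Some boundary edge $f$ of $K$ lies within distance $3n$ of $v_0$ and has $\mathrm E_\nu|\epsilon_f|\le C_0$.* Then $\mathrm{Var}_\nu\epsilon_f\le C$ by log-concavity. Take $z=\tilde\eta\,\pi\mathbf 1_K$, whose gradient vanishes on edges not inside $W$. Its factors lie in $[0,1]$, so Lemma 4 and the bound on $X_3$ give $P_\nu(z)\le2\vartheta+C/\log n$. The bound on $X_4$ gives $|\mathrm E_\nu(\nabla z)_f|\ge\frac34-\vartheta$. Now (7) yields

$$(\tfrac34-\vartheta)^2\le C(\vartheta+1/\log n),$$

which is false for $n\ge n_0$.

*Step 3: Connecting the ends of $e$.* Call an edge $f$ inside $W$ *flat* if $(\nabla m)_f^2\le n^{C_1+6}\mathcal P$. Step 2 applies, with $\vartheta\le n^{-6}$, to each connected component of the flat edges. We claim that $v_0$ and $v_1$ lie in the same component.

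If $W=Q$, this follows from (i). Otherwise both sides of $W$ have length at least $2n^2$, and by (i) the components of $v_0$ and $v_1$ both reach distance $n^2$ from $v_0$.

Call $v$ *calm* if $\mathrm E_\nu a_v\le C_0$. Every path in the definition of $X_2$ contains a calm node. By the duality between $*$-paths and nearest-neighbor separating sets in a rectangle [25], there is a set $\Gamma$ of calm nodes within distance $2n$ of $v_0$ with two properties. It is connected by axis edges, and it separates $v_0,v_1$ from distance $n^2$ in the square grid on $W$.

By (ii), all nodes within distance $b$ of $\Gamma$ belong to one flat component. Edges have length at most $b$, so the components of $v_0$ and $v_1$ both meet this one. The claim follows. Summing $\nabla m$ along a flat path and using (9), we obtain

$$\mathrm E_\nu(\nabla w)_e^2\le n^C\mathcal P\qquad\text{on every $n$-good fiber.}$$

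*Step 4: Summation.* Write $\mathcal P=\mathcal P_{e,n}$, and set $p_{n_0-1}=1$. Split according to the first $n\ge n_0$ for which the fiber through $\epsilon$ is $n$-good. Hölder's inequality gives

$$\mathrm E|(\nabla w)_e|^{3/2}\le\sum_{n\ge n_0}\big(n^C\,\mathrm E\mathcal P_{e,n}\big)^{3/4}p_{n-1}^{1/4}\le\sum_{n\ge n_0}n^C\big(1+\mathrm E\mathcal P_{e,n}\big)p_{n-1}^{1/4}.$$

Finally, $\sum_e\mathrm E\mathcal P_{e,n}\le Cn^4P(w)$, and $p_n$ decays faster than every power. ∎

## IV. POTENTIALS ON BLOCKS

We now make the potentials of Lemma 3 nearly affine, so that copies of them can be joined. For an $\ell\times\ell$ block $B$ with center $c_B$, let $P_B$ denote the mean of (6) restricted to $v,y\in B$ and to the edges inside $B$.

**Lemma 6.** *For each $\delta>0$ there is a constant $K_\delta$, independent of $t$, with the following property for the smoothed noise. For every $\ell_0\ge1$ there are an integer $\ell\in[\ell_0,K_\delta\ell_0]$ and potentials $(\bar w^p_v)_{v\in B}$, linear in $p\in\mathbb R^2$ and depending only on the edges touching $B$, such that*

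$$P_B(\bar w^p)\le\ell^2\big(p\cdot\mathbf R^{-1}p+\delta|p|^2\big),\qquad\mathrm E\big|\bar w^p_v-p\cdot(v-c_B)\big|\le\delta\ell|p|\quad(v\in B).$$

*Proof:* Let $w=w^q$ be given by Lemma 3, with $q=(\mathbf R^t)^{-1}p$ and $N$ sufficiently large in terms of $t,\delta,\ell_0$. Let $w^{(a)}$ be its translate to the box $Q+a$. Let $\mathcal F$ be generated by the noise on the edges touching $B$. Define

$$\bar w_v=N^{-2}\sum_a\mathrm E\Big[w^{(a)}_v-\ell^{-2}\sum_{y\in B}w^{(a)}_y\ \Big|\ \mathcal F\Big],$$

summing over those $a$ for which $Q+a$ contains all edges touching $B$.

Subtracting the block mean does not increase $P_B$. Conditioning on $\mathcal F$ commutes with $D_y$ for $y\in B$, so it does not increase $P_B$ either. By convexity, $P_B(\bar w)\le\ell^2N^{-2}P(w)$. Since $(\mathbf R^t)^{-1}\le\mathbf R^{-1}$, the first bound holds for every choice of $\ell$.

For the second, it suffices to treat $p=s_1$ and $p=s_2$ with a common $\ell$. For axis edges $e$, put

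$$F_e=N^{-2}\sum_{a:\,e\subset Q+a}(\nabla w^{(a)})_e .$$

This field is stationary, and its mean tends to $p\cdot s_e$ as $N\to\infty$. By Lemma 5, $\|F_e\|_{3/2}\le C$. For $e$ in $B$, only $O(\ell N)$ of these translates are omitted from $\bar w$. Hence Hölder's inequality and Lemma 5 give

$$\big\|(\nabla\bar w)_e-\mathrm E[F_e\mid\mathcal F]\big\|_1\le C(\ell/N)^{1/3}.$$

Fix a small $\alpha>0$. Clipping $F_e$ to $[-M,M]$, with $M=C\alpha^{-2}$, changes it by at most $\alpha$ in $L^1$. Let $X_e(r)$ be the conditional mean of the clipped variable given the noise within distance $r$ of $e$. This is a martingale in $r$, bounded by $M$.

Let $r_i=\ell_0\Theta^i$, with $\Theta$ a large multiple of $M/\alpha^2$. Martingale increments are orthogonal. So there is an $i\le4M^2/\alpha^2$ such that

$$\|X_e(r_{i+1})-X_e(r_i)\|_2\le\alpha$$

for both values of $p$ and both edge directions. Take $\ell=\lfloor r_{i+1}/(4b)\rfloor$. Every edge touching $B$ is then within distance $r_{i+1}$ of every $e$ in $B$. Consequently,

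$$\big\|\mathrm E[F_e\mid\mathcal F]-\mathrm E[X_e(r_i)\mid\mathcal F]\big\|_1\le2\alpha .$$

The field $X_e(r_i)$ has dependence range $O(r_i)$. Its average over the parallel edges of a square of side $\lceil\alpha\ell\rceil$ therefore has standard deviation at most $CMr_i/(\alpha\ell)\le\alpha$.

Put $\chi_v=\bar w_v-p\cdot(v-c_B)$. We have shown that $\|(\nabla\chi)_e\|_1\le C$ for each axis edge, and that each such square average of $\nabla\chi$ has $L^1$ norm at most $C\alpha$.

Given $v,y\in B$, replace $\chi_v$ and $\chi_y$ by averages over nearby squares of that size. This costs $C\alpha\ell$ in $L^1$. Move one square to the other in at most $2\ell$ unit steps, each costing $C\alpha$. Thus $\mathrm E|\chi_v-\chi_y|\le C\alpha\ell$. Since $\chi$ sums to zero on $B$, choosing $\alpha=\delta/C$ finishes the proof. ∎

We return to the original noise. In Lemmas 7 and 8, $a\ge1$ is fixed, constants may depend on $a$, and the data may depend on a parameter $L\to\infty$. A *scale function* is a function $\lambda:\mathbb R^2\to(0,1]$ such that $1/\lambda$ is 1-Lipschitz. Put

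$$\Lambda=1+\sum_{|v|\le2aL}\lambda_v^2 .$$

**Lemma 7.** *Let a flow $j$ and a smooth function $\varphi$ be supported within distance $aL$ of $o$. Suppose that $|j|\le a$ and $\sum_v|\operatorname{div}j|_v\le a$. Suppose also that $|\partial\varphi|\le a\lambda$ and $|\partial^2\varphi|\le a\lambda^2$, for a scale function $\lambda\le(\log L)^{-4}$. Then*

$$\Sigma(j)\ge2\langle j,\nabla\varphi\rangle-\int\partial\varphi\cdot\mathbf R^{-1}\partial\varphi-o(\Lambda).$$

*Proof:* Let $W=\{|v|\le2aL\}$. Take the network of the $n=O(L^2)$ edges touching $W$, and put $t=n^{-16}$. By (3) and Lemma 2, it suffices to bound $\mathcal V^t(j)$. We do so by constructing a potential for (7).

*Step 1: Construction.* Fix a small $\delta>0$. Apply Lemma 6 with $\delta^3$ in place of $\delta$, and with $\ell_0=\log^2L$. Tile $\mathbb Z^2$ by blocks of the resulting side $\ell$. Since $\ell\lambda\to0$ uniformly, $\lambda$ is comparable on each block to $\lambda_B=\lambda(c_B)$. Use Section III-A with $k=\lfloor\delta\ell/(2b)\rfloor$, so that $t^{-1}e^{-ck}\to0$.

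Let $\eta^B$ take values in $[0,1]$ and have gradient $O(1/(\delta\ell))$. Let it vanish within distance $\delta\ell$ of the complement of $B$, and equal $1$ beyond distance $2\delta\ell$. Fix a smooth $\tau$ with bounded derivatives such that $|\tau|\le2$, $0\le\tau'\le1$, and $\tau(s)=s$ on $[-1,1]$. For $v\in B$, define

$$\kappa=\delta^2\ell\lambda_B,\qquad\chi_v=\varphi(c_B)+\bar w_v-\tilde\varphi_v,\qquad z_v=\tilde\varphi_v+\tilde\eta^B_v\,\kappa\,\tau(\chi_v/\kappa),$$

where $\bar w$ is the potential of Lemma 6 on $B$ with $p=\partial\varphi(c_B)$.

For large $L$, $z$ is a potential of our network. Moreover, $|\mathrm Ez_v-\varphi_v|\le C\lambda_B+2\kappa\to0$ uniformly. Therefore

$$\mathrm E\langle j,\nabla z\rangle=\langle j,\nabla\varphi\rangle+o(1). \tag{10}$$

*Step 2: Derivatives across block boundaries.* Lemma 6 does not control $D_y\bar w_v$ for $y\notin B$. Such a derivative enters $D_yz_v$ only if $\eta^B_v>0$ and $y$ is within distance $b$ of $B$. In that case $z_y=\tilde\varphi_y$. By the choice of $k$, this does not depend on any edge at $v$, so $D_vz_y=0$.

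These pairs therefore contribute nothing to $P'(z)$. It follows that $P'(z)$ is at most $P(z)$ with these pairs omitted.

*Step 3: The remaining terms.* Let $d$ denote either one of the remaining derivatives at $v\in B$, or the difference along an edge with tail $v$. The product rule and the mean value theorem give

$$dz=\alpha\,d\bar w+(1-\alpha)\,d\tilde\varphi+\beta\,d\tilde\eta^B,\qquad0\le\alpha\le1,\quad|\beta|\le2\kappa. \tag{11}$$

Here $\alpha$ is $\tilde\eta^B_v$ times a slope of $\tau$. On edges between blocks we take $\alpha=\beta=0$. We estimate the power of each term of (11), summed over $v\in B$.

The first has power at most $P_B(\bar w)$. By Lemma 4, the third has power at most $C\kappa^2\ell^2(\delta\ell)^{-2}=C\delta^2\ell^2\lambda_B^2$.

For the second, fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $[-1,1]$. Then

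$$1-\alpha\le g_v:=1-\tilde\eta_v^B+\sum_{y\in B,\ |y-v|\le b}\omega(\chi_y/\kappa)\le C .$$

Lemmas 4 and 6 and Taylor's theorem give, for large $L$,

$$\mathrm E|\chi_y|\le C(\delta^3\ell\lambda_B+\lambda_B+\ell^2\lambda_B^2)\le C\delta\kappa .$$

Also $\tilde\eta^B=1$ beyond distance $3\delta\ell$ from the complement of $B$. Hence $\sum_{v\in B}\mathrm Eg_v\le C\delta\ell^2$. Since $\kappa\ge\lambda_B$, the same two lemmas give $\sum_{v\in B}\mathrm E(D_vg_v)^2\le C\ell^2$. By Lemma 4 and Hölder's inequality with exponents $4,4,2$, the second term has power at most

$$C\lambda_B^2\sum_{v\in B}\mathrm E\big[\bar Z_v\,g_v(1+|D_vg_v|)\big]+o(\ell^2\lambda_B^2)\le C\delta^{1/4}\ell^2\lambda_B^2 .$$

Sum over the blocks on which $z$ or its gradient can be nonzero. The bounds on $P_B(\bar w)$ form a Riemann sum for $\int\partial\varphi\cdot\mathbf R^{-1}\partial\varphi$, up to an error $C\delta^3\Lambda+o(\Lambda)$. The integral is $O(\Lambda)$. Minkowski's inequality now gives, for large $L$,

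$$P'(z)\le\int\partial\varphi\cdot\mathbf R^{-1}\partial\varphi+C\delta^{1/8}\Lambda .$$

Combine this with (7) and (10), and let $\delta\to0$. ∎

## V. ERROR VS. DISTANCE FOR THE OPTIMAL ESTIMATOR

We first describe the estimator that meets this lower bound. Let $j$ be a flow on the axis edges that approximates a smooth vector field $J$. Tile $\mathbb Z^2$ by boxes $Q$ of a fixed side $N$, with centers $c_Q$. The *block estimator* of $\langle j,\nabla x\rangle$ is

$$\langle j,\zeta\rangle-\sum_QJ(c_Q)\cdot\mathrm E[T_Q\mid\mathcal C_Q]. \tag{12}$$

Each correction uses only the measurements in one box. The error $\mathcal E_N$ of (12) has mean zero and does not depend on $x$.

**Lemma 8.** *Let $j$ and $J$ be supported within distance $aL$ of $o$. Suppose that*

$$|J|\le a\lambda,\qquad|\partial J|\le a\lambda^2,\qquad|j_{(v,v+s_i)}-J_i(v)|\le a\lambda_v^2,$$

*for a scale function with $\sum_{|v|\le2aL}\lambda_v^3=o(\Lambda)$. Then, for fixed $N$, we have $\mathcal E_N=Y+Y'$ with*

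$$\mathrm EY^2=\int J\cdot\mathbf R_NJ+o(\Lambda),\qquad\mathrm EY'^2\le C\Lambda/N+o(\Lambda).$$

*Moreover, $Y$ is a sum of independent centered variables whose third absolute moments add up to $o(\Lambda)$.*

*Proof:* Take $Y=\sum_QJ(c_Q)\cdot(T_Q-\mathrm E[T_Q\mid\mathcal C_Q])$. Its variance is a Riemann sum for the stated integral. The error of that sum and the sum of third moments are both $O_N(\sum\lambda_v^3)$.

The remainder $Y'$ is linear in $\epsilon$. Its coefficients are $O_N(\lambda^2)$ inside boxes. They are $O(\lambda)$ on the axis edges between boxes, which form a fraction $1/N$ of all axis edges. This gives the bound on $\mathrm EY'^2$. ∎

The difference $\mathcal E_N-\langle j,\xi\rangle$ is $\mathcal C$-measurable, so it is orthogonal to $\langle j,\xi\rangle$. With (3), this gives

$$\mathrm E\big(\mathcal E_N-\langle j,\xi\rangle\big)^2=\mathrm E\,\mathcal E_N^2-\mathrm E\langle j,\xi\rangle^2\le\mathrm E\,\mathcal E_N^2-\Sigma(j). \tag{13}$$

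The next three theorems are the main results.

**Theorem 1.** *Assume (A1) and (A2). Then $r_*>0$, and the following hold as $|u|\to\infty$:*

1. *$\Sigma_{u,o}=(r_*+o(1))R^{\rm eff}_{u,o}$.*
2. *For each $\delta>0$ there is a box size $N$, independent of $u$, such that a block estimator has mean square error at most $(1+\delta)\Sigma_{u,o}$ for all sufficiently distant $u$.*
3. *The Pitman estimator has mean square error $(1+o(1))\Sigma_{u,o}$. Its error, divided by $\sqrt{\Sigma_{u,o}}$, converges in law to $\mathcal N(0,1)$.*

*Proof:* Put $L=|u|$ and $\varrho=\sqrt{\det\mathbf R}$, which is positive by Section III-A. The asymptotics of the planar potential kernel [18, Sec. 4.4] give

$$R^{\rm eff}_{u,o}=\frac{\log L}{\pi\sqrt{\det A}}+O(1).$$

So the first statement is equivalent to $\Sigma_{u,o}\sim(\varrho/\pi)\log L$.

For the upper bound, consider the multivalued function

$$\psi(y)=\frac1{2\pi}\Big(\arg\big(\mathbf R^{1/2}y\big)-\arg\big(\mathbf R^{1/2}(y-u)\big)\Big).$$

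On $|y|\ge2L$ it has a bounded single-valued branch, which we cut off smoothly by $|y|=3L$. For each axis edge $e$, let $j_e$ be the increment of $\psi$ along the dual edge that crosses $e$ from right to left. Then $j$ is a unit flow from $o$ to $u$.

Let $J=(\partial_2\psi,-\partial_1\psi)$, smoothed within distance one of $o$ and $u$. Lemma 8 applies with $1/\lambda=1+\mathrm{dist}(\cdot,\{o,u\})$. For $1\le|y|\le L/2$,

$$J(y)=\frac{\varrho}{2\pi}\,\frac{y}{y\cdot\mathbf Ry}+O(1/L),$$

and the analogous formula holds near $u$. Hence $\int J\cdot\mathbf RJ=(\varrho/\pi)\log L+O(1)$, while $\Lambda=O(\log L)$. Letting first $L$ and then $N$ tend to infinity, we find that $\mathrm E\,\mathcal E_N^2/\log L$ approaches $\varrho/\pi$.

For the lower bound, take a smooth $\Psi$ with $0\le\Psi'\le1$ that vanishes on $(-\infty,0]$ and has $\Psi'=1$ on $[1,\infty)$. Put

$$g(y)=\Psi\Big(\frac12\log\frac{cL^2}{\log^8L+y\cdot\mathbf Ry}\Big),\qquad\varphi(y)=\frac\varrho{2\pi}\big(g(y-u)-g(y)\big),$$

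with $c$ so small that $g$ is supported in $|y|\le L/3$. Then

$$\varphi(u)-\varphi(o)=\frac\varrho\pi\log L-O(\log\log L),\qquad\int\partial\varphi\cdot\mathbf R^{-1}\partial\varphi\le\frac\varrho\pi\log L+O(1).$$

Lemma 7, with $1/\lambda=\log^4L+\mathrm{dist}(\cdot,\{o,u\})$, gives $\Sigma_{u,o}\ge(\varrho/\pi-o(1))\log L$. This proves the first two statements.

By (13) and Lemma 8, the mean square distance between $\langle j,\xi\rangle$ and $Y$ is an arbitrarily small multiple of $\log L$ when $N$ and then $L$ are large. Lyapunov's central limit theorem applies to $Y/\sqrt{\log L}$. The third statement follows. ∎

The same lemmas describe the whole error field. For $J\in C_c^\infty(\mathbb R^2;\mathbb R^2)$, define a flow on the axis edges by $j^L_{(v,v+s_i)}=J_i(v/L)/L$. Put

$$\mathcal Q(J)=\sup_{\varphi\in C_c^\infty}\int\big(2J\cdot\partial\varphi-\partial\varphi\cdot\mathbf R^{-1}\partial\varphi\big).$$

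This is the variance of $\int J\cdot\partial h$ for the Gaussian free field $h$ with conductivity $\mathbf R^{-1}$.

**Theorem 2.** *Assume (A1) and (A2). As $L\to\infty$, $\Sigma(j^L)\to\mathcal Q(J)$, and $\langle j^L,\nabla(\hat x-x)\rangle$ converges in law to $\mathcal N(0,\mathcal Q(J))$. For finitely many test fields $J$, the convergence is joint and the limit is jointly Gaussian.*

*Proof:* Lemma 7, applied to $\varphi(\cdot/L)$ with $\lambda=1/L$, gives $\liminf\Sigma(j^L)\ge\mathcal Q(J)$.

The closures of the gradients and of the rotated gradients of $C_c^\infty$ functions are orthogonal complements in $L^2(\mathbb R^2;\mathbb R^2)$. Therefore

$$\mathcal Q(J)=\inf_{\psi\in C_c^\infty}\int J^\psi\cdot\mathbf RJ^\psi,\qquad J^\psi=J+(\partial_2\psi,-\partial_1\psi).$$

Add to $j^L$ the increments of $\psi(\cdot/L)$ along dual edges. They form a circulation, so neither the target nor $\langle j^L,\xi\rangle$ changes. Lemma 8 applies to the new flow and the field $J^\psi(\cdot/L)/L$.

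Taking $\psi$ nearly optimal and $N$ large gives the matching upper bound. Normality follows from (13) and Lyapunov's theorem as before. Joint convergence follows from linearity in $J$. ∎

Recall that $I=\sup_{\psi\in C_c^\infty}(\mathrm E\psi'(\epsilon_e))^2/\mathrm E\psi(\epsilon_e)^2$. It is finite exactly when the density is absolutely continuous and has a square-integrable score, and it then equals the variance of the score [13, Ch. 4].

**Theorem 3.** *Assume (A1) and (A2). Then:*

1. *$1/I\le r_*\le\sigma^2$, and both inequalities are strict unless the noise is Gaussian.*
2. *For a fixed noise law on the $h$-fuzz, $r_*\to1/I$ as $h\to\infty$.*

*Proof: The upper inequality.* For $p\in\mathbb R^2$, put $q=Ap$ and $F_Q=\sum_{e\subset Q}(p\cdot s_e)\epsilon_e$. Replace each edge by a monotone path of axis edges, in a translation-invariant way. This changes $F_Q$ by cycle sums. It yields $q\cdot T_Q$, apart from bounded coefficients on $O(N)$ edges. Thus

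$$q\cdot\mathbf Rq=\lim_NN^{-2}\,\mathrm E\,\mathrm{Var}(F_Q\mid\mathcal C_Q)\le p\cdot Ap. \tag{14}$$

So $\mathbf R\le A^{-1}$, and $r_*\le1$.

Subtracting conditional means on disjoint $3\times3$ boxes shows that (14) is strict at $p=s_1$, unless $\mathrm E[F_Q\mid\mathcal C_Q]=0$ for such a box. In that case we argue as Kagan, Linnik and Rao do [15].

Let $K$ be the cumulant generating function of the noise. For every small circulation $j$ in $Q$, the identity $\mathrm E[F_Qe^{\langle j,\epsilon\rangle}]=0$ gives $\sum_e(s_1\cdot s_e)K'(j_e)=0$. Circulations around two vertically adjacent unit squares yield

$$K'(\alpha)+K'(\beta)+K'(-\alpha-\beta)=0$$

for all small $\alpha,\beta$. Hence $K''$ is constant, and the noise is Gaussian.

*The lower inequality.* If $I=\infty$, this is the statement $r_*>0$. Otherwise write the original density as $e^{-U}$, and put $M=\sum_{e\subset Q}(p\cdot s_e)U'(\epsilon_e)$. This is the score in a direction along the fibers, so $\mathrm E[M\mid\mathcal C_Q]=0$.

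For a node $v$ whose edges all lie in $Q$, let $M_v=M-\mathrm E_\nu M$, where $v$ is the only free node. The variable $M_v$ depends only on the edges at $v$, and $\mathrm E[MM_v]=\mathrm EM_v^2$. It is orthogonal to $T_Q$ and to all $\mathcal C_Q$-measurable variables, since these do not change when $v$ moves.

Subtract from $M$ the independent variables $M_v$ with $v\in(2b+1)\mathbb Z^2$, and call the result $M'$. Then

$$N^{-2}\,\mathrm EM'^2\to I\,p\cdot Ap-c\,\mathrm EM_v^2,\qquad N^{-2}\,\mathrm E\big[M'(T_Q-\mathrm E[T_Q\mid\mathcal C_Q])\big]\to p .$$

Cauchy–Schwarz in the direction $\mathbf R^{-1}p$ gives

$$p\cdot\mathbf R^{-1}p\le I\,p\cdot Ap-c\,\mathrm EM_v^2 .$$

Hence $r_*\ge1/I$, strictly unless $M_v=0$ for $p=s_1$.

If $M_v=0$, then $M$ is almost everywhere unchanged by moving $v$. Varying the noise on the edge $(v-s_1,v)$ alone shows that, for almost every small $s$, the increment $U'(\alpha+s)-U'(\alpha)$ is almost everywhere independent of $\alpha$. So $U$ is a polynomial of degree at most two on the support. Since $I<\infty$, the density is continuous, which forces the support to be $\mathbb R$. The noise is therefore Gaussian.

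*The limit $h\to\infty$.* Fix $\psi\in C_c^\infty$ with $\mathrm E\psi'(\epsilon_e)=1$, and put $\chi(s)=s-\psi(s)$. Constants below may depend on $\psi$ but not on $h$.

In the $h$-fuzz, the ends of each edge $e$ are joined by at least $ch^2$ two-edge paths. Let $\beta_e$ be the average signed noise along these paths. Then $\|\beta_e\|_2\le C/h$, and $\epsilon_e-\beta_e$ is an average of cycle sums.

Take $|p|=1$. In (14), subtract $\sum_e(p\cdot s_e)\chi(\epsilon_e-\beta_e)$ from $F_Q$, omitting the edges near the boundary, which do not affect the limit in $N$. What remains is

$$\sum_e(p\cdot s_e)\psi(\epsilon_e)+\Delta,\qquad\Delta=\sum_e(p\cdot s_e)\big(\chi(\epsilon_e)-\chi(\epsilon_e-\beta_e)\big).$$

Each $\epsilon_f$ enters $O(h^2)$ of the $\beta_e$, with coefficients $O(h^{-2})$, and $|p\cdot s_e|\le h$. The function $\chi'$ is bounded and Lipschitz, and the variables $\chi'(\epsilon_e)$ are independent and centered. It follows that $\|\partial\Delta/\partial\epsilon_f\|_2\le C$.

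The Poincaré inequality for the product law gives $\mathrm{Var}\,\Delta\le CN^2h^2$, whereas $p\cdot Ap\ge ch^4$. Therefore $\mathbf R\le(\mathrm E\psi(\epsilon_e)^2+O(1/h))A^{-1}$. The infimum of $\mathrm E\psi(\epsilon_e)^2$ over such $\psi$ is $1/I$. Together with the first statement, this proves the second. ∎

## VI. CONCLUSIONS & FUTURE WORK

For scalar variables on the lattices in (A1), with i.i.d. log-concave noise, the electrical analogy holds asymptotically for the best of all estimators. The correct edge resistance is $r_*$, which agrees with the noise variance or the inverse Fisher information only for Gaussian noise. Local nonlinear corrections followed by linear processing approach the optimal error.

The resistance $r_*$ is a limit of finite-dimensional integrals. We have not obtained a closed form for it or a rate of convergence in (2). Such a rate would tell a designer how large the blocks must be.

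Several cases remain open. Lemma 5 uses the small power of logarithmic cutoffs, so a three-dimensional version of Theorem 2 needs another argument. The cut and truncation arguments are scalar, and they do not cover vector noise with dependent components. Finally, without log-concavity the conductances in (6) can be negative, and we do not know whether $\Sigma_{u,o}/R^{\rm eff}_{u,o}$ still converges.

## REFERENCES

[1] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava. Group synchronization on grids. *Mathematical Statistics and Learning*, 1, 2018.

[2] S. Andres and P. A. Taylor. Local limit theorems for the random conductance model and applications to the Ginzburg–Landau ∇φ interface model. *J. Stat. Phys.*, 182, 2021.

[3] S. Armstrong, T. Kuusi, and J.-C. Mourrat. *Quantitative Stochastic Homogenization and Large-Scale Regularity*. Springer, 2019.

[4] P. Barooah and J. P. Hespanha. Estimation from relative measurements: Error bounds from electrical analogy. In *Proc. Int. Conf. on Intelligent Sensing and Information Processing*, 2005.

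[5] P. Barooah and J. P. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. *IEEE Trans. Inform. Theory*, 55, 2009.

[6] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27, 1999.

[7] N. Boumal, A. Singer, P.-A. Absil, and V. D. Blondel. Cramér–Rao bounds for synchronization of rotations. *Information and Inference*, 3, 2014.

[8] Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.

[9] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214, 2004.

[10] C. Cotar and C. Külske. Uniqueness of gradient Gibbs measures with disorder. *Probab. Theory Related Fields*, 162, 2015.

[11] G. Giacomin, S. Olla, and H. Spohn. Equilibrium fluctuations for ∇φ interface model. *Ann. Probab.*, 29, 2001.

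[12] B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 74, 1994.

[13] P. J. Huber. *Robust Statistics*. Wiley, 1981.

[14] D. Ioffe, S. Shlosman, and Y. Velenik. 2D models of statistical physics with continuous symmetry: The case of singular interactions. *Comm. Math. Phys.*, 226, 2002.

[15] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. On a characterization of the normal law based on a property of the sample average. *Sankhyā A*, 27, 1965.

[16] R. Karp, J. Elson, D. Estrin, and S. Shenker. Optimal and global time synchronization in sensornets. Technical report, Center for Embedded Networked Sensing, UCLA, 2003.

[17] J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.*, 28, 1957.

[18] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

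[19] P. Miłoś and R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. *Comm. Math. Phys.*, 340, 2015.

[20] J.-C. Mourrat and F. Otto. Anchored Nash inequalities and heat kernel bounds for static and dynamic degenerate environments. *J. Funct. Anal.*, 270, 2016.

[21] A. Naddaf and T. Spencer. On homogenization and scaling limit of some gradient perturbations of a massless free field. *Comm. Math. Phys.*, 183, 1997.

[22] OpenAI. Gaussian free-field limits of weighted integer Lipschitz heights. Preprint, github.com/openai/math, 2026.

[23] E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 30, 1939.

[24] Y. Shen, H. Wymeersch, and M. Z. Win. Fundamental limits of wideband localization, Part II: Cooperative networks. *IEEE Trans. Inform. Theory*, 56, 2010.

[25] Á. Timár. Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.*, 141, 2013.

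[26] P. Dario. Upper bounds on the fluctuations for a class of degenerate convex ∇φ-interface models. *ALEA*, 21, 2024.
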